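# When Feedback Is Hard to Check: A Rank Dichotomy for Regular Local Nash Equilibria of Constrained Zero-Sum Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-agent zero-sum dynamic games with control bounds and strict complementarity, local feedback Nash equilibria (FBNE) and local open-loop Nash equilibria (OLNE) obey the same first-order conditions. We ask which other constraints leave a local FBNE easy to recognize. We consider games with polynomial data and *regular* equilibria: strict complementarity and second-order sufficiency hold, the stagewise optimality systems are nonsingular, and shared constraints have prescribed multiplier ratios. Let $G_1,G_2$ be the Jacobians of the active constraints in the two agents' controls. The answer is decided by the identity $\operatorname{rank}G_1+\operatorname{rank}G_2=\operatorname{rank}[G_1\ G_2]$. (i) If it holds at every stage, a trajectory can be tested with polynomially many arithmetic operations, and in polynomial time for affine constraints. (ii) For *every* fixed constraint system that meets a linear independence qualification and violates the identity, the test is PSPACE-complete, with the horizon and state dimension part of the input. This remains true for trajectories known to be strict local OLNE. One linear inequality in two scalar controls, linear dynamics, quadratic stage costs and one cubic terminal monomial suffice. (iii) If the identity fails at only $k$ stages, derivatives of order at most $k+2$ decide the test.

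## I. Introduction

The equilibria of a dynamic game depend on what the agents observe. Open-loop agents commit to control sequences, while feedback agents respond to the current state. For nonlinear games, solvers look for *local* equilibria of either kind. Part of the appeal of a local notion is that a candidate should be checkable from derivatives along one trajectory.

For a local OLNE, the usual sufficient conditions reduce to linear algebra. For a local FBNE, they involve derivatives of later policies, which involve higher derivatives of still later policies [2]. Gupta, Allen, Fridovich-Keil and Topcu [1] showed that in zero-sum games the policy derivatives cancel from the first-order conditions. The cancellation survives control bounds under strict complementarity, and they caution that it may fail for other constraints.

Many zero-sum models have other constraints, such as a separation requirement or a common resource. A failed cancellation could mean merely that a correction term must be computed. This suggests the question: *Under which constraints can a zero-sum local FBNE be recognized efficiently, and how hard is recognition under the others?*

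**Contributions.** We answer this question for regular local FBNE of games with polynomial data, under the constraint qualification of Section III. Call the active constraints of a stage *split* if their tangent space in the joint control is a product of one subspace for each agent.

1. If every stage is split, polynomially many arithmetic operations decide whether a trajectory is a regular local FBNE. For affine constraints this takes polynomial time. For state-independent constraints, the first-order agreement of [1] persists.
2. For every fixed constraint system that is not split, the problem is PSPACE-complete when the horizon and state dimension may grow. This holds for private and shared constraints, and even if the trajectory is a strict local OLNE.
3. Each stage that is not split costs at most one additional order of differentiation.

The hard games are exactly zero-sum, and their active sets are known in advance.

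## II. Related Existing Results

Relations between open-loop and feedback saddle points of linear-quadratic (LQ) games are classical [3]. The closest results for local equilibria are those of [1]. Our tractable case extends their first-order result by an envelope argument and a Riccati recursion, both standard tools. The main new point is that every remaining case is hard.

Laine et al. [2] give necessary and sufficient conditions for constrained local FBNE. They observe that evaluating these conditions requires derivatives whose order grows with the horizon, and introduce an approximation that drops higher policy derivatives. That observation does not exclude a cheaper exact test. Theorem 2 excludes one unless P = PSPACE, already for zero-sum games. In contrast, open-loop second-order conditions can be checked by an inertia computation [4].

Other hardness results that we know have different sources. Checking local optimality is hard at degenerate points [5]. Multilevel linear programs are hard through the combinatorics of their active sets [6], [7]. *Finding* an approximate local min-max point under coupled constraints is PPAD-hard [8], [9], although a given point is easily tested for stationarity.

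From [8], [9] we borrow the idea that a coupled constraint can make one agent imitate the other. Our reduction also draws on the arithmetization of quantified formulas with degree reduction [10], [11], and on Valiant's observation that iterated differentiation produces hard polynomials [12].

## III. Preliminaries

Let $[K]=\{1,\dots,K\}$. The state $x_t\in\mathbb R^n$ evolves as $x_{t+1}=f_t(x_t,u_t)$, where $u_t=(u^1_t,u^2_t)\in\mathbb R^{m_1}\times\mathbb R^{m_2}=\mathbb R^m$. Agent 1 minimizes, and agent 2 maximizes,
$$J=\sum_{t=1}^K\ell_t(x_t,u_t)+\ell_{K+1}(x_{K+1}).$$
We place the candidate trajectory at the origin, so $x_1=0$ and $f_t(0,0)=0$. Inactive constraints have no local effect and are omitted. The active ones are $g_t(x_t,u_t)\ge0$, with $g_t(0,0)=0\in\mathbb R^{q_t}$.

Each stage has nonnegative diagonal matrices $R^1_t,R^2_t$ whose sum is positive definite. Agent $i$ is responsible for constraint $j$ if $(R^i_t)_{jj}>0$. Its multiplier is $R^i_t\nu_t$, where $\nu_t$ is common to both agents. A constraint with one responsible agent is *private*. For a *shared* constraint, the weights select a normalized equilibrium in the sense of Rosen [13], and equal weights select a variational equilibrium.

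Dropping the stage index, write $G_i=D_{u^i}g$ and
$$G=[G_1\ \ G_2],\qquad \hat G=[R^1G_1\ \ -R^2G_2].$$
These matrices are evaluated at the origin unless an argument is shown. Put
$$\mathcal T=\ker G,\qquad \mathcal D=\ker\hat G,\qquad \mathcal C^i=\ker R^iG_i .$$
We view $\mathcal C^i$ as a subspace of $\mathbb R^m$, so $\mathcal C^i\subseteq\mathcal D$.

The constraints are *qualified* if $G$ and $\hat G$ have full row rank $q$. We assume this throughout, since the stagewise optimality system is otherwise singular. They are *split* if $\mathcal T=\ker G_1\times\ker G_2$, or equivalently
$$\operatorname{rank}G_1+\operatorname{rank}G_2=\operatorname{rank}G. \tag{1}$$
Unconstrained stages and control bounds are split. A single constraint is split exactly when $G_1=0$ or $G_2=0$.

**Lemma 1.** Qualified constraints are split if and only if $\mathcal T=\mathcal D$.

*Proof.* If they are split, then $\mathcal T\subseteq\mathcal D$, and both spaces have dimension $m-q$. Conversely, let $v\in\mathcal T=\mathcal D$. Then $G_1v^1=-G_2v^2$ and $R^1G_1v^1=R^2G_2v^2$. Hence $(R^1+R^2)G_1v^1=0$, which gives $G_1v^1=G_2v^2=0$. ∎

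### A. Open-Loop Zero-Sum Games

Regard the states as functions of the controls, and set $J^1=J$, $J^2=-J$. The zero trajectory is a strict local OLNE if each agent's zero sequence strictly locally minimizes $J^i$, subject to that agent's constraints, against the other's zero sequence.

The first-order conditions say that $J^i-\sum_t\nu_t^\top R^i_tg_t$ is stationary in $u^i_{1:K}$ for $i=1,2$, with $\nu_t\ge0$. For state-independent constraints they read
$$\nabla_{u_t}J(0)=\hat G_t^\top\nu_t,\qquad t\in[K]. \tag{2}$$
The sufficiency conditions add that $\nu_t>0$ and that each agent's Lagrangian has a positive definite Hessian on the kernel of that agent's constraint Jacobian. They imply a strict local OLNE [14, Theorem 12.6].

### B. Feedback Zero-Sum Games

Set $V_{K+1}=\ell_{K+1}$. Given $V_{t+1}$ near $0$, let $Z_t(x,u)=\ell_t(x,u)+V_{t+1}(f_t(x,u))$. With all constraints active, the first-order conditions of stage $t$ are
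$$\nabla_uZ_t(x,u)-\hat G_t(x,u)^\top\nu=0,\qquad g_t(x,u)=0. \tag{3}$$
Let $M$ be the Jacobian in $u$ of the first expression, taken at $(0,0,\nu_t)$. Stage $t$ is *regular* if:

- **(R1)** Equation (3) holds at $(0,0,\nu_t)$ for some $\nu_t>0$, which is then unique.
- **(R2)** The bilinear form $w^\top Mv$ is nondegenerate on $\mathcal D\times\mathcal T$.
- **(R3)** The form $v^\top Mv$ is positive definite on $\mathcal C^1$ and negative definite on $\mathcal C^2$.

Condition (R2) is equivalent to invertibility of the Jacobian of (3) in $(u,\nu)$,
$$\mathcal J=\begin{bmatrix}M&-\hat G^\top\\G&0\end{bmatrix},$$
because a null vector corresponds to $v\in\mathcal T$ with $Mv\perp\mathcal D$. Condition (R3) is second-order sufficiency for both agents.

At a regular stage, the implicit function theorem gives a locally unique analytic solution $(\pi_t(x),\nu_t(x))$ of (3). Positivity of the multipliers and second-order sufficiency persist for small $x$. Thus $\pi_t(x)$ is a strict local equilibrium of the stage game, and we set $V_t(x)=Z_t(x,\pi_t(x))$. The zero trajectory is a *regular local FBNE* if stages $K,\dots,1$ are all regular.

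### C. The Verification Problem

An instance of CHECK lists rational weights and the polynomials $f_t,\ell_t,g_t$, written as sums of monomials with rational coefficients. Its length is $L$, which we take to be at least $K$, $n$ and $m$. The question is whether the zero trajectory is a regular local FBNE.

Now fix the control dimensions, the weights, and a rational polynomial constraint system $g(\xi,u)$, where $\xi$ is a block of state coordinates of fixed size. CHECK($g$) is the restriction of CHECK to games having this system at every stage. The horizon, state dimension, dynamics and costs remain part of the input.

**Remark 1.** We do not use the second-order comparison stated in [1], because a regular local FBNE need not be a local OLNE. Take $K=2$, no constraints, $x_2=u^2_1$, and
$$J=(u^1_1)^2-(u^2_1)^2+(u^1_2-2x_2)^2-(u^2_2)^2 .$$
Then $V_2\equiv0$ and both stages are regular. However, $J=3(u^2_1)^2-(u^2_2)^2$ when agent 1 plays zero.

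## IV. Main Results

We treat split constraints first, and then all others.

**Theorem 1.** Suppose that the constraints of every stage are qualified and split. Then:

1. If the constraints do not depend on the state and stages $t+1,\dots,K$ are regular, the feedback condition (3) at the origin is the open-loop condition (2) for stage $t$.
2. CHECK can be decided from first and second derivatives of the data, using polynomially many arithmetic operations and comparisons.
3. If the constraints are affine, CHECK can be decided in polynomial time.

*Proof.* Suppose stages $t,\dots,K$ are regular. By Lemma 1, $G^\top$ and $\hat G^\top$ have the same range. Hence $\nabla_uZ_t(0)=G^\top\kappa$, where $\kappa=(GG^\top)^{-1}G\nabla_uZ_t(0)$. Put $\mathcal L=Z_t-\kappa^\top g_t$. Then
$$V_t(x)=\mathcal L(x,\pi_t(x)),\qquad\nabla_u\mathcal L(0)=0. \tag{4}$$
With $\Pi=D\pi_t(0)$, the chain rule gives
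$$\nabla V_t(0)=\nabla_x\mathcal L(0),\qquad
\nabla^2V_t(0)=\begin{bmatrix}I\\ \Pi\end{bmatrix}^{\top}\nabla^2\mathcal L(0)\begin{bmatrix}I\\ \Pi\end{bmatrix}. \tag{5}$$

For the first part, put $\lambda_t=\nabla V_{t+1}(0)$. For state-independent constraints, (5) gives $\lambda_{s-1}=\nabla_x\ell_s+(D_xf_s)^\top\lambda_s$ for $s>t$. This is the adjoint recursion for the gradient of $J$. Therefore $\nabla_uZ_t(0)=\nabla_{u_t}J(0)$.

For the second part, suppose the gradient and Hessian of $V_{t+1}$ at $0$ are known. They determine those of $Z_t$, so (R1)–(R3) can be tested by Gaussian elimination. Differentiating (3) gives $\Pi$ from a linear system with matrix $\mathcal J$. Then (5) supplies the gradient and Hessian of $V_t$, and we continue backward.

For the third part, it remains to bound the bit lengths of $\lambda_t$ and $P_t=\nabla^2V_t(0)$. By (5) and the formula for $\kappa$, the vector $\lambda_{t-1}$ is an affine function of $\lambda_t$, with coefficients of polynomial length that depend only on the data of stage $t$. So all $\lambda_t$ have polynomial length.

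Parametrize the solutions of the linear equation $g_t(x,u)=0$ as $u=E_tx+N_tw_t$, where the columns of $N_t$ form a basis of $\mathcal T$. Since $\hat G$ is constant and $\mathcal D=\mathcal T$, differentiating (3) shows that $u=\Pi x$ makes the quadratic part of $Z_t$ stationary in $w_t$. The Hessian in $w_t$ is invertible by (R2). Thus $P_t$ is the Schur complement that eliminates $w_t$.

Successive Schur complements compose. Consequently $P_t$ is a single Schur complement of the quadratic form in $(x_t,w_t,\dots,w_K)$ obtained by summing the quadratic parts of $\ell_s+\lambda_s^\top f_s$, $s\ge t$, and of $\ell_{K+1}$ along the linearized dynamics. The matrix of that form has entries of polynomial length. The entries of $P_t$ are ratios of its minors, so they also have polynomial length. ∎

**Theorem 2.** Fix any qualified polynomial constraint system $g$ that is not split. Then CHECK($g$) is PSPACE-complete. It remains PSPACE-hard for games with all of the following properties:

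1. The terminal cost is the cube of one state coordinate, and all degrees are bounded by a constant depending only on the constraint system. If $g$ is affine, the dynamics are linear and the stage costs have degree at most two.
2. The zero trajectory satisfies the sufficiency conditions for a strict local OLNE.
3. Stages $2,\dots,K$ are regular. Stage 1 is either regular or violates (3) at the origin for every $\nu$.

Membership in PSPACE is proved in Section V. For hardness, we show that a short sequence of operations on one polynomial evaluates a quantified Boolean formula. We then realize each operation as a stage of a game.

A *step* is an operation
$$Y\longmapsto Y+\varphi(x,\partial_jY),\qquad \varphi(x,p)=p\,(\alpha+\beta p+\gamma^\top x), \tag{6}$$
where $\partial_j$ differentiates in one coordinate of $x$. In particular, $1+\omega\partial_j$ is a step for every affine function $\omega$. A step is *admissible at $Y$* if $\partial_jY(0)=\partial_j^2Y(0)=0$.

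**Lemma 2.** Given a quantified 3-CNF formula with truth value $\tau\in\{0,1\}$, one can construct in polynomial time a sequence of steps, starting from the cube $h^3$ of one variable, such that:

1. Every step has $\alpha\neq0$, and the pairs $(\alpha,\beta)$ lie in a fixed finite set.
2. Every step except the last is admissible.
3. The last step is applied to a polynomial $Y$ with $\partial_jY(0)=\tau$ and $\partial_j^2Y(0)=0$.

*Proof.* **Two simplifications.** First, we may *discard* a variable, meaning that we set it to zero and never use it again. Discarding is only bookkeeping. Differentiation in a remaining variable preserves the ideal generated by the discarded ones. So omitting the substitutions changes later polynomials only modulo that ideal, and leaves the relevant values $\partial_jY(0)$ and $\partial_j^2Y(0)$ unchanged.

Second, we may use admissible steps with $\alpha=0$. To replace such a step, take a fresh variable $c$ and form $Y'=Y+(1+c)\partial_jY$. Since $\partial_cY'=\partial_jY$, a second step gives
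$$Y'+\varphi(x,\partial_cY')-\partial_cY'=Y+\varphi(x,\partial_jY)+c\,\partial_jY .$$
Now discard $c$. Both new steps are admissible, and they have $\alpha=1$ and $\alpha=-1$.

**Four subroutines.** We maintain
$$Y=h^3+abW,$$
where $h,a,b$ are variables and $W$ is a polynomial in other variables with $W(0)=0$. A step $1+\omega\partial_y$ in those other variables acts on $W$ alone. We will often use the pair of steps
$$\Lambda_y=\bigl(1-\tfrac12(1+y)\partial_y\bigr)(1-y\partial_y),$$
with the right factor applied first. It acts by
$$1\mapsto1,\qquad y\mapsto0,\qquad y^2\mapsto y. \tag{7}$$

*(a) Replace $W$ by $W+z$, for a fresh variable $z$.* Take another fresh variable $c$ and apply
$$(1+c\partial_h)(1+\tfrac12c\partial_h)(1+\tfrac13c\partial_h).$$
This turns $h^3$ into $h^3+c^3$ plus multiples of $h^2c$ and $hc^2$. Next apply $(1-c\partial_c)(1-\tfrac12c\partial_c)$, which multiplies $1,c,c^2,c^3$ by $1,0,0,1$. Finally apply
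$$(1+a\partial_c)(1+\tfrac12b\partial_c)(1+\tfrac13z\partial_c)$$
and discard $c$. This turns $c^3$ into $abz$.

*(b) Replace $W$ by $W^2$.* The step $Y\mapsto Y+(\partial_aY)^2$ adds $b^2W^2$. Discarding $a$ leaves $h^3+b^2W^2$. For a fresh variable $a'$, the step $1+\frac12(a'-b)\partial_b$ turns $b^2$ into $a'b$. From now on $a'$ plays the role of $a$.

*(c) Replace $W$ by $\frac12\partial_yW$, provided $\partial_yW(0)=0$.* The step $1+\frac12a\partial_y$ gives $h^3+abW+\frac12a^2b\,\partial_yW$. Now apply $\Lambda_a$ and use (7).

*(d) Replace $W$ by $\omega W$.* Here $W$ is a variable $y_0$ times a polynomial in $y_1,\dots,y_N$, and $\omega$ is affine in $y_1,\dots,y_N$. By (a) and (b), form $W^2+2zW+z^2$. The step $1-\frac12y_0\partial_{y_0}$ leaves $zW+z^2$. The step $1-\frac12z\partial_z$ then leaves $\frac12zW$. Apply $1+2\omega\partial_z$ and discard $z$.

**Encoding the formula.** We first put the formula in the form
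$$\mathsf Q_1s_1\cdots\mathsf Q_Ns_N\ \bigwedge_C\Bigl(\sum_{i\in C}s_i=1\Bigr),\qquad s\in\{0,1\}^N, \tag{8}$$
where each index set $C$ has at most three elements. This is the usual one-in-three reduction (cf. [15]), with all new variables quantified existentially and innermost. Give each variable $s$ a complement $\bar s$ with $s+\bar s=1$. Replace each clause $l_1\vee l_2\vee l_3$ by
$$\bar l_1+v_1+v_2=l_2+v_2+v_3=\bar l_3+v_3+v_4=1$$
in four new Boolean variables. These equations are solvable exactly when the clause holds.

For a Boolean function $\chi$ on $\{0,1\}^k$, define
$$\langle\chi\rangle=y_0\sum_{s\in\{0,1\}^k}\chi(s)\,y_1^{s_1}\cdots y_k^{s_k}.$$
Start from $W=0$, obtain $W=y_0$ by (a), and multiply by $1+y_1,\dots,1+y_N$ using (d). This gives $W=\langle1\rangle$.

For each $C$, multiply by $\sum_{i\in C}y_i$ and apply $\Lambda_{y_i}$ for all $i\in C$. By (7), the product of $y_j$ with the monomial indexed by $s$ survives exactly when $s_j=1$ and $s_i=0$ for the other $i\in C$. In that case it returns to the monomial indexed by $s$. After all sets $C$ are processed, $W=\langle\chi\rangle$, where $\chi$ is the conjunction in (8).

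**Eliminating the quantifiers.** Suppose $W=\langle\chi\rangle$ with $\chi$ defined on $\{0,1\}^k$. Write $W=\langle\chi_0\rangle+y_k\langle\chi_1\rangle$, where $\chi_0,\chi_1$ are the restrictions to $s_k=0,1$. Square $W$ and apply $\Lambda_{y_0},\dots,\Lambda_{y_{k-1}}$. By (7), only products of monomials that agree in $y_0,\dots,y_{k-1}$ survive. The result is
$$\langle\chi_0\rangle+2y_k\langle\chi_0\wedge\chi_1\rangle+y_k^2\langle\chi_1\rangle. \tag{9}$$

If $\mathsf Q_k=\forall$, apply (c) in $y_k$ and discard $y_k$. This gives $\langle\chi_0\wedge\chi_1\rangle$.

If $\mathsf Q_k=\exists$, apply $1-(\frac12+y_k)\partial_{y_k}$, then $1-\partial_{y_k}$, and discard $y_k$. This sends $c_0+c_1y_k+c_2y_k^2$ to $c_0-\frac12c_1+c_2$. It therefore sends (9) to $\langle\chi_0\vee\chi_1\rangle$.

After $k=N,\dots,1$ we have $Y=h^3+\tau aby_0$. Every polynomial $Y$ so far has contained only monomials of degree at least three, so all steps were admissible.

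Apply $1+\partial_{y_0}$ and discard $y_0$. Then apply $1+\partial_b$ and discard $b$. Both steps are admissible, and they leave $h^3+\tau a$. The last step is $1+\partial_a$.

The number of steps is $O(N^2)$ plus a constant for each set $C$. The list of steps is written down without expanding any of the polynomials $Y$, and it uses only finitely many pairs $(\alpha,\beta)$. ∎

The next lemma is where failure of (1) enters. When the state varies, the equilibrium control moves along $\mathcal T$, while (3) gives stationarity only along $\mathcal D$. This mismatch lets a derivative of $V_{t+1}$ enter $V_t$. We write $g(u)=g(0,u)$.

**Lemma 3.** Let $g$ be qualified and not split, and fix a finite set of pairs $(\alpha,\beta)$ with $\alpha\ne0$. There are rational polynomials $A,B,\Omega$ in $u$, vanishing at $0$, with $\nabla A(0)\perp\mathcal D$, and an integer $\eta$ with the following property. For a step (6) with one of these pairs, put $\sigma=\operatorname{sign}\alpha$ and consider the stage
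$$f(x,u)=x+\sigma B(u)e_j,\qquad
\ell(x,u)=\varphi(x,\sigma A(u))-A(u)B(u)+\eta\,\Omega(u), \tag{10}$$
with constraints $g(u)\ge0$ and continuation value $Y$. Here $e_j$ is the $j$th unit vector.

1. If the step is admissible at $Y$, the stage is regular and its value near $0$ is $Y+\varphi(x,\partial_jY)$.
2. If $\partial_jY(0)\ne0$, then (3) fails at the origin for every $\nu$.

If $g$ is affine, then $A,B$ are linear and $\Omega$ is quadratic.

*Proof.* By Lemma 1, $\mathcal T$ and $\mathcal D$ are distinct. They have the same dimension $d$, so $d\ge1$ and neither contains the other.

**Choice of $B$ and $A$.** Since $\mathcal D\not\subseteq\mathcal T$, some component $B$ of $g$ satisfies $\nabla B(0)\not\perp\mathcal D$. Since $\mathcal T\not\subseteq\mathcal D$, there is a rational $\nu_0>0$ such that
$$\zeta(u)=\hat G(u)^\top\nu_0$$
satisfies $\zeta(0)\not\perp\mathcal T$. Thus $\zeta(0)$ is independent of the constraint gradients at $0$. Append $d-1$ rational linear forms to $g$ to obtain $F=(F_1,\dots,F_{m-1})$ such that
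$$X(u)=[\zeta(u)\ \ \nabla F_1(u)\ \cdots\ \nabla F_{m-1}(u)]$$
is invertible at $0$.

Let $\Delta=\det X$ and $A_0(u)=\Delta(u)^2\zeta(0)^\top u$. The gradient of $A_0$ is divisible by $\Delta$. By the adjugate formula,
$$(\rho_0,\dots,\rho_{m-1})^\top=X^{-1}\nabla A_0$$
is a vector of polynomials. Define $A=A_0-\sum_{k\ge1}\rho_kF_k$. Then
$$\nabla A=\rho_0\,\zeta\quad\text{on }\{F=0\},\qquad \rho_0(0)=\Delta(0)^2>0. \tag{11}$$
In particular, $\nabla A(0)\perp\mathcal D$, and $(A,F)$ is a coordinate system near $0$.

**Choice of $\Omega$.** Put
$$\mathcal H=\zeta(0)^\perp,\qquad\mathcal T_0=\mathcal T\cap\mathcal H,\qquad\mathcal D_0=\mathcal D\cap\nabla B(0)^\perp .$$
Then $\mathcal D\subseteq\mathcal H$, and both $\mathcal T_0$ and $\mathcal D_0$ have dimension $d-1$.

There is a rational symmetric form $Q_0$ on $\mathbb R^m$ that is nondegenerate on $\mathcal D_0\times\mathcal T_0$. To obtain it, take a basis of $\mathcal D_0\cap\mathcal T_0$, and extend it by vectors $w_i$ to a basis of $\mathcal D_0$ and by vectors $v_i$ to a basis of $\mathcal T_0$. All these vectors are independent, so they extend to a basis of $\mathbb R^m$. Declare the basis of the intersection orthonormal, set $Q_0(w_i,v_i)=Q_0(v_i,w_i)=1$, and set all other products to zero.

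Consider $Q=Q_0+s\operatorname{diag}(I_{m_1},-I_{m_2})$. Its determinant on $\mathcal D_0\times\mathcal T_0$ is a nonzero polynomial in $s$. For a large integer $s$, the form $Q$ is therefore nondegenerate there, positive definite on $\mathcal C^1$, and negative definite on $\mathcal C^2$.

The map $DF(0)$ is an isomorphism from $\mathcal H$ to $\mathbb R^{m-1}$. Hence we can choose $\Omega$ to be a quadratic form in $F(u)$ whose Hessian at $0$ agrees with $Q$ on $\mathcal H\times\mathcal H$. Both $\Omega$ and $\nabla\Omega$ vanish on $\{F=0\}$. If $g$ is affine, then $F$ is linear and $X$ is constant, which gives the claim about degrees.

**First-order conditions.** Let $Z=\ell+Y\circ f$. On $\{F=0\}$ we have $g=0$, hence $B=0$ and $f(x,u)=x$. By (11), on this set,
$$Z=Y(x)+\varphi(x,\sigma A), \tag{12}$$
$$\nabla_uZ=\sigma\,\partial_p\varphi(x,\sigma A)\,\rho_0\,\zeta+\bigl(\sigma\partial_jY(x)-A\bigr)\nabla B. \tag{13}$$
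If $\partial_jY(0)\neq0$, then (13) at the origin is not orthogonal to $\mathcal D$. It is thus outside the range of $\hat G^\top$, proving the second part.

Now suppose the step is admissible. For small $x$, define $u=\pi(x)$ by
$$F(u)=0,\qquad A(u)=\sigma\partial_jY(x).$$
Then $\pi(0)=0$. By (13), $\pi(x)$ solves (3) with multiplier $\sigma\,\partial_p\varphi\,\rho_0\nu_0$. At the origin this equals $\nu=|\alpha|\rho_0(0)\nu_0>0$, so (R1) holds. By (12),
$$Z(x,\pi(x))=Y(x)+\varphi(x,\partial_jY(x)).$$

**Regularity.** By admissibility, $Y(\sigma B(u)e_j)$ has zero gradient and zero Hessian at $u=0$. Therefore
$$M=M_0+\eta\nabla^2\Omega(0),$$
where $M_0$ depends on the step only through $(\alpha,\beta)$ and does not depend on $Y$. There are finitely many such pairs. For one sufficiently large $\eta$, condition (R3) holds and $M$ is nondegenerate on $\mathcal D_0\times\mathcal T_0$ for all of them.

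Parametrize the curve $\{F=0\}$ by $p=A(u)$, and let $\theta\in\mathcal T$ be its velocity at $0$. By (13), along this curve,
$$\nabla_uZ(0,u)-\hat G(u)^\top\nu=\mu(p)\,\zeta(u)-p\,\nabla B(u)$$
for a scalar function $\mu$ with $\mu(0)=0$. Differentiating gives $M\theta=\mu'(0)\zeta(0)-\nabla B(0)$. Thus
$$w^\top M\theta=-\nabla B(0)^\top w\qquad\text{for all }w\in\mathcal D .$$
Suppose $w\in\mathcal D$ satisfies $w^\top Mv=0$ for all $v\in\mathcal T$. Taking $v=\theta$ gives $w\in\mathcal D_0$. Taking $v\in\mathcal T_0$ then gives $w=0$. This proves (R2). By local uniqueness, $\pi$ is the equilibrium policy of the stage. ∎

*Proof of hardness in Theorem 2.* Deciding quantified 3-CNF formulas is PSPACE-hard [16]. Given a formula, take the $K$ steps of Lemma 2. Assign the first to stage $K$, the second to stage $K-1$, and so on, using the dynamics and costs (10). The terminal cost is $h^3$.

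The state is $(\xi,x)$, where $x$ collects all variables of Lemma 2. The block $\xi$ read by $g$ obeys $\xi_{t+1}=0$. Hence only the restrictions $V_t(0,\cdot)$ enter the backward recursion. The polynomials $A,B,\Omega$ and the integer $\eta$ do not depend on the formula. So the game is constructed in polynomial time and has the first property.

By backward induction and Lemma 3, stages $K,\dots,2$ are regular, and the functions $V_t(0,\cdot)$ are the successive polynomials of Lemma 2. Stage 1 is regular if $\tau=0$, and violates (3) if $\tau=1$. This gives the third property. The zero trajectory is thus a regular local FBNE exactly when the formula is false. Hardness follows because PSPACE is closed under complement.

For the second property, unroll the dynamics. The constraints become $g(0,u_t)\ge0$, the states are $O(\|u_{1:K}\|)$, and
$$J=\sum_t\ell_t(0,u_t)+\sum_t\sigma_tA(u_t)\,\gamma_t^\top x_t+O(\|u_{1:K}\|^3).$$
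The second sum has zero gradient at the origin. So (2) holds with $\nu_t=|\alpha_t|\rho_0(0)\nu_0>0$.

The kernel of agent $i$'s constraint Jacobian is $(\mathcal C^i)^K$. The quadratic part of the second sum vanishes there, because $\nabla A(0)\perp\mathcal D\supseteq\mathcal C^i$. On this kernel, the Hessians of the two agents' Lagrangians are therefore $\sum_tv_t^\top M_tv_t$ and its negative, respectively, where $M_t=M_0+\eta\nabla^2\Omega(0)$ is the matrix of Lemma 3 for $(\alpha_t,\beta_t)$. Both are positive definite by the choice of $\eta$. ∎

**Remark 2.** For scalar controls, Theorem 2 applies to the single constraint $u^1_t\ge u^2_t$, whether private or shared. Deleting the terminal monomial from a hard game makes every $V_t(0,\cdot)$ vanish, so the zero trajectory becomes a regular local FBNE. No first or second derivative of the data changes along the trajectory. A test based on LQ approximations therefore cannot be exact for these games. More generally, unless NP = PSPACE, regular local FBNE have no certificates that can be checked in polynomial time.

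## V. A Broader Class of Constraint Patterns

A coupled constraint may be active during only part of a trajectory. We now allow arbitrary qualified constraints that vary with the stage. This also completes the proof of Theorem 2.

**Theorem 3.** Consider instances of CHECK with qualified constraints. Then:

1. If at most $k$ stages are not split, the answer depends only on derivatives of the data of order at most $k+2$. It can be found with $L^{O(k+1)}$ arithmetic operations and comparisons.
2. With no restriction on $k$, the problem belongs to PSPACE.

*Proof.* The *$r$-jet* of a function is its Taylor polynomial of degree $r$ at the origin. The $r$-jet of $Z_t$ is determined by those of $\ell_t,f_t,V_{t+1}$. Regularity of stage $t$ is decided by the 2-jets of $Z_t$ and $g_t$.

Suppose stage $t$ is regular, and write (3) as $\Phi(x,\psi)=0$ with $\psi=(u,\nu)$. Starting from the constant $(0,\nu_t)$, iterate
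$$\psi(x)\longleftarrow\psi(x)-\mathcal J^{-1}\Phi(x,\psi(x)). \tag{14}$$
Between the iterate and the true solution, $D_\psi\Phi=\mathcal J+O(\|x\|)$. Each iteration therefore raises the order of the error by one. After $r$ iterations, truncated at degree $r$, we have the $r$-jet of $\pi_t$. This uses only the $(r+1)$-jets of $Z_t$ and $g_t$. Substitution into $Z_t$ gives the $r$-jet of $V_t$. Thus any stage loses at most one order.

A split stage loses none. For $r\ge2$, replace $\pi_t$ in (4) by its $(r-1)$-jet. This changes the second argument of $\mathcal L$ by $O(\|x\|^r)$, in a region where $\nabla_u\mathcal L=O(\|x\|)$. The value changes by $O(\|x\|^{r+1})$. So the $r$-jets of $Z_t$ and $g_t$ determine the $r$-jet of $V_t$.

Start from the $(k+2)$-jet of $\ell_{K+1}$ and work backward, stopping if a stage is not regular. At least a 2-jet is available at every stage. Each jet has $L^{O(k+1)}$ coefficients, and sums, products, derivatives and substitutions of jets take $L^{O(k+1)}$ arithmetic operations. This proves the first part.

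For the second part, note that $k\le K\le L$. The algorithm performs only polynomially many *table operations*. Each is one of the above operations on whole jets, a truncation, a coefficient extraction, or a scalar operation or comparison. Store each jet as a table of integers with one positive common denominator, without reducing fractions.

A table has $2^{\operatorname{poly}(L)}$ entries. Each integer produced by an operation is a sum of at most $2^{\operatorname{poly}(L)}$ products, each with polynomially many factors. One operation therefore multiplies the largest bit length by at most $\operatorname{poly}(L)$. After polynomially many operations, all tables still have total length $2^{\operatorname{poly}(L)}$.

The sum or product of a list of integers can be computed in space logarithmic in the length of the input [17]. Hence any output bit of a table operation can be computed in space $\operatorname{poly}(L)$, given access to the bits of its operands. We do not store the tables, but recompute each operand bit recursively when it is requested. The outcomes of the polynomially many comparisons are stored. The recursion has polynomial depth and uses polynomial space at each level, so the total space is polynomial. ∎

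## VI. Conclusion

For zero-sum games with polynomial data and qualified constraints, the rank identity (1) determines how hard it is to recognize a regular local FBNE. The identity does not depend on which agent is responsible for each constraint. We have shown that:

1. Split constraints admit a test with polynomially many arithmetic operations. If they are state-independent, they also preserve first-order agreement with local OLNE.
2. Every other fixed constraint system makes the test PSPACE-complete, even on strict local OLNE. Each fixed affine system therefore gives a problem that is either in P or PSPACE-complete.
3. If only $k$ stages are not split, derivatives of order at most $k+2$ suffice.

The lower bound concerns exact verification with growing horizon and state dimension. For nonlinear split constraints we have bounded arithmetic operations only, and we leave their bit complexity open.
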